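# Sparse Sensor Allocation under Uncertain Wind at the Optimal Cost Θ(ε⁻²)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of computing an $\varepsilon$-stationary design in the bilevel sensor allocation model of Liu et al. (2025), whose lower level is a non-negative elastic net. Their convergence theorem assumes a smooth objective and stable active sets, and it yields $O(\varepsilon^{-6})$ lower-level solves. General variance-reduced methods need order $\varepsilon^{-3}$ gradients even when the sample losses are smooth. We show that $O(\varepsilon^{-2})$ arithmetic operations in total suffice for any fixed numbers of sensors and sources, and we prove a matching lower bound. The assumptions are a smooth dispersion kernel and exponential tails for the emission rates. The algorithm turns batch gradients into range queries in the plane of wind parameters, and its output also approaches the global minimum value. We further prove the smoothness that the original theorem assumes, and reduce its error floor from order $\delta+\tilde N^{-1/2}$ to order $\delta^2$, where $\delta$ is the lower-level error and $\tilde N$ is the batch size.

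## 1 INTRODUCTION

### 1.1 An Overview

Liu et al. (2025) place sensors so as to minimize the Integrated Mean Squared Error (IMSE) of estimated emission rates. Three features govern the cost of this problem.

(i) *Changing supports.* The set of sources estimated to be leaking changes as the sensors move, so sample hypergradients are discontinuous.

(ii) *Few observations.* There are fewer sensors than sources, so the noise perturbs the lower-level problem only within a subspace.

(iii) *Planar wind.* However large the network is, the uncertainty in the forward model has only two coordinates.

Despite (i) and (ii), feature (iii) allows the whole optimization to be done at the same order of cost as one Monte Carlo estimate of the gradient. A random design is called *$\varepsilon$-stationary* if its mean squared projected gradient is at most $\varepsilon^2$.

### 1.2 A Review on the Existing Convergence Guarantee

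Theorem 1 of Liu et al. (2025) concerns their stochastic gradient based bilevel approximation (SBA). With $M$ iterations, a constant stepsize, batch size $\tilde N$ and lower-level error $\delta\le1$, it bounds the mean squared gradient by
$$O(M^{-1}+\delta+\tilde N^{-1/2}).$$
The last two terms remain under decaying stepsizes. The result has three limitations.

- It assumes a Lipschitz hypergradient, strict complementarity, a Lipschitz condition on active-set matrices, and normally distributed gradient data. These are not derived from the model.
- Its proof omits the projection onto the feasible region.
- It certifies $\varepsilon$-stationarity with $M\asymp\varepsilon^{-2}$ and $\tilde N\asymp\varepsilon^{-4}$, which amounts to order $\varepsilon^{-6}$ solves.

### 1.3 Other Related Work

For linearly constrained lower levels, Khanduri et al. (2023) obtain $O(\varepsilon^{-4})$ by assuming weak convexity. Later work considers Goldstein stationarity, which averages gradients over a ball of radius $\varrho$. Khanduri et al. (2025) obtain differentiability from an artificial full-dimensional perturbation and prove the rate $\tilde O(\varrho^{-1}\varepsilon^{-4})$. Phan and Wang (2025) give $\tilde O(\varrho^{-1}\varepsilon^{-5})$ with first-order information only. The rate $O(\varrho^{-1}\varepsilon^{-3})$ is proved by Cutkosky et al. (2023) for Lipschitz objectives and, with dimension factors, by Ebner et al. (2026) for bilevel inverse problems. Marques and Rey (2026) study elastic-net design and prove stationarity for a penalized finite-sample problem.

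For mean-square smooth sample losses, $O(\varepsilon^{-3})$ gradients suffice (Fang et al., 2018), and this is optimal among dimension-free black-box bounds (Arjevani et al., 2023). That lower bound does not apply here, because we fix the dimension and use the structure of the model. Jadbabaie et al. (2020) speed up gradients by interpolating losses that are highly smooth in the data. Example II shows that such smoothness can fail in our problem.

Several ideas below are borrowed. The change of variables through the optimality conditions follows Zhou (2014), and almost-sure stability of the lasso support is classical (see Dossal et al., 2013). We also use the envelope argument of Davis and Drusvyatskiy (2019), the nested estimator of Zhou et al. (2018), the grid initialization of Vavasis (1993), the two-level correction of Giles (2008), moment summation as in Greengard and Rokhlin (1987), and the data structure of Agarwal et al. (2013).

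### 1.4 Contributions of this Work

- The IMSE is proved to have a Lipschitz gradient. This gives a sharper guarantee for SBA, with projection and without the assumptions listed above (Theorem 1).
- The gradient over $N$ scenarios is evaluated in roughly $\sqrt N$ operations after preprocessing (Proposition 2).
- The main result is an $O(\varepsilon^{-2})$ bound on total work for the original, unsmoothed objective (Theorem 2), with a matching lower bound (Theorem 3).

Section 2 states the model, Section 3 gives the algorithms and results, Section 4 gives examples, and Section 5 concludes. The proofs are in the supplemental material.

## 2 Problem Setup: Stationary Sensor Allocation

There are $n$ sensors and $p$ sources. The design $s$ lies in a compact box $\Omega^s\subset\mathbb R^{2n}$, with projection $\Pi$. A scenario $\omega=(\beta,\theta)$ consists of a wind parameter $\beta$ in a compact rectangle $\mathcal B\subset\mathbb R^2$ and emission rates $\theta\in\mathbb R_+^p$. Its law $P$ is accessible only by sampling.

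After division by the noise standard deviation, the observations are
$$y=A(s,\beta)\theta+z,\qquad z\sim\mathcal N(0,I_n),$$
with $z$ independent of $\omega$. Write $\mu=2\lambda_1>0$ and $\lambda=\lambda_2>0$ for the elastic-net weights. The estimator and the IMSE are
$$\hat\theta(A,y)=\arg\min_{x\ge0}\ \tfrac12\|Ax-y\|^2+\tfrac\mu2\|x\|^2+\lambda\mathbf 1^Tx,\tag{1}$$
$$\psi(A,\theta)=\mathbb E_z\|\hat\theta(A,A\theta+z)-\theta\|^2,\qquad \Psi(s)=\mathbb E_\omega\,\psi(A(s,\beta),\theta).$$
Let $\Psi^*=\min_{\Omega^s}\Psi$. All norms are Euclidean or Frobenius.

**Assumption 1 (kernel).** $A$ is $C^\infty$ near $\Omega^s\times\mathcal B$. The number $K\ge1$ bounds $A$ and its first two derivatives on that set.

**Assumption 2 (tails).** $\mathbb E\exp(\|\theta\|/\tau)\le2$ for a given $\tau>0$.

The law $P$ need not have a density, and $\beta$ and $\theta$ may be dependent.

The letter $C$ denotes constants bounded by a universal polynomial in $n,p,K,\tau,\mu^{\pm1},\lambda^{\pm1}$ and $\operatorname{diam}\Omega^s$. Constants in $O(\cdot)$ and $o(\cdot)$, and the threshold for "small $\varepsilon$", may depend arbitrarily on these quantities and on the kernel, but not otherwise on $P$.

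Put $\Gamma(s,\omega)=\nabla_s\psi(A(s,\beta),\theta)$, and write $\nu\Gamma(s)=\int\Gamma(s,\omega)\,\nu(d\omega)$ for a signed measure $\nu$. Proposition 1 shows that $\Gamma$ exists and that $\nabla\Psi$ has a Lipschitz constant $L\le C$. The projected gradient is
$$\mathcal G(s)=L\big[s-\Pi(s-\nabla\Psi(s)/L)\big].$$
It equals $\nabla\Psi(s)$ when the projection is inactive.

Cost is measured in exact real arithmetic (the real RAM model). We also charge one operation for a square root, a rounding to a grid, a uniform or normal variate, a draw from $P$, or an evaluation of an entry of $A$ or of one of its partial derivatives.

## 3 Algorithms and Performance Analysis

Algorithm 1 is SBA, with the active set chosen as in Section 3.1.

> **Algorithm 1: SBA (Liu et al., 2025).** Start from $s_0\in\Omega^s$. For $m=0,\dots,M-1$:
>
> 1. Draw $\tilde N$ independent triples $(\beta,\theta,z)$ and solve (1) approximately for each, at the design $s_m$.
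> 2. Let $v_m$ be the mean of their sample hypergradients.
> 3. Set $s_{m+1}=\Pi(s_m-\rho_mv_m)$.

Algorithm 2 uses the parameters
$$\Lambda=\lceil\log(1/\varepsilon)\rceil,\quad \hat L=\Lambda^9,\quad \alpha=\tfrac1{n+2},\quad \kappa=\tfrac1{p+2},\quad k=\lceil\log_2\varepsilon^{\kappa-1}\rceil.$$
Let $[\omega]$ round $\omega$ down to a grid of mesh $\varepsilon^\kappa$ anchored at the lower corner of $\mathcal B\times\mathbb R^p_+$. Brackets around a measure denote its image under this rounding.

> **Algorithm 2: Range-Searching Bilevel Approximation.**
>
> 1. Draw $N=\lceil C\varepsilon^{-2}\rceil$ scenarios, with $C$ sufficiently large.
> 2. Attach independent noises $z$ to the first $\lceil\varepsilon^{-2\alpha}\rceil$ scenarios. Let $s_0$ minimize their mean squared estimation error over a grid of $\Omega^s$ with mesh $\varepsilon^\alpha$.
> 3. In all $N$ scenarios, replace $\theta$ by $0$ if $\|\theta\|>\Lambda^2$. Call the resulting empirical law $\hat P$.
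> 4. For $0\le\ell\le k$, let $P_\ell$ be the empirical law of $4^\ell\Lambda^{22}$ independent draws from $\hat P$. Put $\nu=[\hat P]+P_k-[P_k]$. Preprocess $\nu,P_0,\dots,P_{k-1}$ as in Proposition 2, with $\gamma=\min(\alpha/2,\kappa)$.
> 5. For $m=0,1,\dots$, put $m_\ell=2^\ell\lfloor m/2^\ell\rfloor$ and use Proposition 2 to compute an approximation $v_m$ of
> $$\nu\Gamma(s_{m_k})+\sum_{\ell<k}\big(P_\ell\Gamma(s_{m_\ell})-P_\ell\Gamma(s_{m_{\ell+1}})\big).\tag{2}$$
> Let $\bar s=\Pi(s_m-v_m/\hat L)$. If $\hat L\|\bar s-s_m\|\le\varepsilon/4$ or $m\ge\varepsilon^{-3}$, return $\hat s=s_m$. Otherwise obtain $s_{m+1}$ by moving a distance $\varepsilon/(4\hat L)$ from $s_m$ towards $\bar s$.

Two observations explain the cost.

- Level $\ell$ of (2) is recomputed only when $2^\ell$ divides $m$. It has about $4^\ell$ scenarios, so a range query costs about $2^\ell$. Each level therefore has nearly constant cost per iteration.
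- Step 2 reduces the iteration count by a power of $\varepsilon$, and the rounding in Step 4 does the same for preprocessing. These savings absorb the remaining overhead, including all logarithms.

### 3.1 Computational Details for the Lower-Level Problem

For any candidate solution $x\in\mathbb R^p$, define
$$e=x-\theta,\qquad r=z-Ae,\qquad u=A^Tr-\lambda\mathbf 1,\qquad S=\{j:u_j>0\}.$$
Let $R_S$ be $(A_S^TA_S+\mu I)^{-1}$ padded with zeros to size $p\times p$, and put
$$w=R_Se,\qquad g(A,\theta,z,x)=2(rw^T-Awe^T).\tag{3}$$
The *sample hypergradient* is the vector $(\langle\partial_iA,g\rangle)_{i\le2n}$, where $\partial_i$ differentiates in the $i$th coordinate of $s$.

At a strictly complementary solution, this is the implicit hypergradient of Liu et al., with $y$ differentiated along with $s$. At an inexact solution, we read the support from the signs of $u$. The zeros of $x$ are unsuitable, because an arbitrarily small error can remove all of them.

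**Proposition 1.** *Let $\|A\|<3K$, $W=1+\|\theta\|+\|z\|$ and $\hat\theta=\hat\theta(A,A\theta+z)$.*

*(a) Strict complementarity holds for almost every $z$. The gradient $G=\nabla_A\psi$ exists and equals $\mathbb E_zg(A,\theta,z,\hat\theta)$.*

*(b) If $x=x(z)$ satisfies $\|x-\hat\theta\|\le\delta W$ with $\delta\le1$, then $\|g(A,\theta,z,x)\|\le CW^2$ and*
$$\mathbb E_z\|g(A,\theta,z,x)-g(A,\theta,z,\hat\theta)\|\le C\delta(1+\|\theta\|)^4.$$

*(c) On $\|\theta\|\le b$, the maps $G(A,\theta)$ and $\Gamma(s,\omega)$ are jointly Lipschitz with constant $C(1+b)^4$. Moreover, $\nabla\Psi=P\Gamma$ is Lipschitz with a constant $L\le C$.*

### 3.2 Computational Details for the Upper-Level Problem

For fixed $s$, the function $\Gamma(s,\cdot)$ is very close to a piecewise polynomial in $(\beta,\theta)$ whose pieces depend on $\beta$ alone. Summing it therefore reduces to summing moments over planar regions.

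**Proposition 2.** *Fix $\gamma\in(0,1)$ and let $\varepsilon$ be small. Let $\nu$ be a signed measure of total variation at most $3$, supported on $N'\le\varepsilon^{-3}$ scenarios with $\|\theta\|\le\Lambda^2$. After preprocessing in $(N')^{1+\gamma}\Lambda^{O(1)}$ expected operations, $\nu\Gamma(s)$ can be computed for any $s\in\Omega^s$, with error at most $\varepsilon^2\Lambda^{O(1)}$, in*
$$\varepsilon^{-\gamma}\sqrt{N'}\,\Lambda^{O(1)}$$
*operations. The bounds on the error and on the query cost are deterministic.*

### 3.3 Convergence Analysis and Performance Guarantee

Assumptions 1 and 2 are in force throughout.

**Theorem 1.** *In Algorithm 1, let the stepsizes be deterministic with $0<\rho_m\le1/(2L)$. Suppose each lower-level output $x$ depends only on its own sample and the past, and satisfies $\|x-\hat\theta\|\le\delta W$ with $\delta\le1$. Then, for every $\tilde N\ge1$,*
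$$\frac{\sum_{m<M}\rho_m\mathbb E\|\mathcal G(s_m)\|^2}{\sum_{m<M}\rho_m}\le\frac{9(\Psi(s_0)-\Psi^*)+C\tilde N^{-1}\sum_{m<M}\rho_m^2}{\sum_{m<M}\rho_m}+C\delta^2.$$

For the stepsizes $\rho_0/(m+1)$ of Liu et al., the right side tends to $C\delta^2$ even when $\tilde N=1$.

**Theorem 2 (main result).** *For all small $\varepsilon$, Algorithm 2 draws $\lceil C\varepsilon^{-2}\rceil$ scenarios and performs at most $C\varepsilon^{-2}+o(\varepsilon^{-2})$ operations in expectation. Its output satisfies*
$$\mathbb E\|\mathcal G(\hat s)\|^2\le\varepsilon^2,\qquad \mathbb E\Psi(\hat s)-\Psi^*=O(\varepsilon^{1/(n+2)}).$$

**Theorem 3.** *For every $n,p,\mu,\lambda$ there is an instance with a non-negative smooth kernel, whose $i$th row depends only on $\beta$ and sensor $i$, with the following property. Any algorithm that achieves $\mathbb E\|\mathcal G(\hat s)\|^2\le\varepsilon^2$ for every admissible $P$ must, for some such $P$, draw $\Omega(\varepsilon^{-2})$ scenarios in expectation.*

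The worst-case complexity is thus $\Theta(\varepsilon^{-2})$, both in scenarios and in total operations. The constants in Theorem 1 and the leading constant in Theorem 2 are polynomial in the problem size. The $o(\varepsilon^{-2})$ term and the threshold on $\varepsilon$ have no such bound, so Algorithm 2 is not proposed as a practical solver for large networks.

## 4 Analytical Examples

### 4.1 Example I: The Gaussian Plume

Let $\beta$ consist of the wind speed $\beta_1$, bounded away from zero, and the wind direction. Let $t$ and $t_\perp$ be the along-wind and cross-wind displacements of a sensor from a source of height $H>0$. With diffusivity $K_0$, the kernel entry is a constant multiple of
$$|t|^{-1}\exp\big(-\beta_1(t_\perp^2+H^2)/(4K_0|t|)\big).$$
The function $|t|^{-1}\exp(-c/|t|)$ extends smoothly to $\mathbb R\times\{c>0\}$, with all derivatives zero at $t=0$. Hence Assumption 1 holds, whether or not the kernel is set to zero upwind. Truncated normal emission rates satisfy Assumption 2. Theorems 1 and 2 therefore cover the plume model of Liu et al. with positive stack heights.

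### 4.2 Example II: The IMSE Need Not Be Twice Differentiable

Take $n=1$, $p=2$, $\mu=\lambda=1$, $\theta=(1,0)$ and $A=(a_1,a_2)=(1+t,1-t)$. Let $\varphi$ be the standard normal density. Put $x^S_j=(a_jr-1)\mathbf 1\{j\in S\}$ and
$$f_S=\|x^S-\theta\|^2\,\varphi\big(r+A(x^S-\theta)\big)\Big(1+\sum_{j\in S}a_j^2\Big).$$
By the change of variables (4) below, $\psi$ is a sum of integrals of the $f_S$ over intervals with breakpoints $1/a_1$ and $1/a_2$. The two orders of these breakpoints give smooth functions $\psi_\pm(t)$, with $\psi=\psi_\pm$ for $\pm t\ge0$.

Between the breakpoints, a Taylor expansion gives
$$f_{\{1\}}+f_{\{2\}}-f_\emptyset-f_{\{1,2\}}=2\varphi(0)(a_1r-1)+O(t^2).$$
Integrating from $1/a_1$ to $1/a_2$ yields $\psi_+-\psi_-=4\varphi(0)t^2+O(|t|^3)$. The second derivative therefore jumps at $t=0$.

## 5 Conclusions

Observation noise gives the IMSE a Lipschitz gradient, although not a second derivative everywhere. This is enough to remove the batch-size floor from SBA. Together with planar range searching, it gives the optimal total cost $\Theta(\varepsilon^{-2})$. It remains open whether this cost can be attained with all constants polynomial in $n$ and $p$, or with more than two weather parameters.

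# Supplemental Material

## A Appendix I

### A.1 The Probability of a Support Change

Let $a_j$ be the $j$th column of $A$. The gradient of the objective in (1) is $\mu x-u$, so the optimality conditions are equivalent to $\mu x=u_+$. Consequently the residual map $y\mapsto r=y-A\hat\theta(A,y)$ is a bijection, with inverse
$$y=T(r)=r+\mu^{-1}A(A^Tr-\lambda\mathbf 1)_+.\tag{4}$$
Comparing the optimal value with the value at $x=0$ gives
$$\|r\|^2+\mu\|\hat\theta\|^2\le\|y\|^2\le(3KW)^2.\tag{5}$$

**Lemma 1.** *Let $\|A\|<3K$ and evaluate $u$ at $x=\hat\theta$. For every $t>0$,*
$$\mathbb E_z\big[W^2\,\mathbf 1\{\min_j|u_j|\le tW\}\big]\le Ct(1+\|\theta\|)^4.$$

*Proof.* The map $T(r)-r$ is the gradient of a convex function, and $T$ is Lipschitz with constant $\chi=1+\|A\|^2/\mu$. Hence
$$\langle y-y',r-r'\rangle\ge\|r-r'\|^2\ge\chi^{-2}\|y-y'\|^2.$$
Fix $j$. Let $\zeta$ be the coordinate of $z$ along $a_j$, or along any direction if $a_j=0$. Condition on the orthogonal component $z_\perp$. By the last display, $u_j$ is a function of $\zeta$ whose difference quotients are at least $\|a_j\|/\chi^2$.

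Put $V=1+\|\theta\|+\|z_\perp\|$. For an integer $i\ge1$, we have $W\le2iV$ on the set $i-1\le|\zeta|<i$. Let $E_i$ be the part of this set where $|u_j|\le2itV$. There are two cases.

- If $2itV>\lambda/2$, then $E_i$ has length at most $2\le8itV/\lambda$.
- Otherwise, either $E_i$ is empty or $a_j^Tr\ge\lambda/2$ at one of its points. In the latter case (5) gives $\|a_j\|\ge\lambda/(12KiV)$. Then $E_i$ has length at most $4itV\chi^2/\|a_j\|\le Cti^2V^2$.

The conditional expectation of $W^2\mathbf 1\{|u_j|\le tW\}$ is therefore at most
$$\sum_{i\ge1}(2iV)^2\varphi(i-1)\,Cti^2V^2\le CtV^4.$$
Average over $z_\perp$ and sum over $j$. ∎

### A.2 Proof of Proposition 1

Fix $z$. Let $(A',\theta')$ be a second pair with $\|A'\|<3K$ and solution $\hat\theta'$. Put $\Delta=\|A'-A\|+\|\theta'-\theta\|$. By (5), the gradients of the two lower-level objectives at $\hat\theta$ differ by at most $CW\Delta$. Strong convexity gives
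$$\|\hat\theta'-\hat\theta\|\le CW\Delta.\tag{6}$$
In particular, the loss $\|\hat\theta-\theta\|^2$ is at most $CW^2$ and is $CW^2$-Lipschitz in $A$.

(a) Letting $t\downarrow0$ in Lemma 1 shows that almost surely no $u_j$ vanishes. This is strict complementarity, and by (6) it makes $S$ locally constant in $A$. Differentiating $A_S^Tr=\mu x_S+\lambda\mathbf 1$ in a direction $\dot A$ gives
$$\dot x=R_S(\dot A^Tr-A^T\dot Ae).$$
The derivative of the loss is thus $2e^T\dot x=\langle\dot A,g\rangle$. Dominated convergence proves (a).

(b) Suppose more generally that $\Delta\le t\le1$ and $\|x-\hat\theta\|\le tW$. Compare the quantities in (3) at $(A',\theta',z,x)$ and at $(A,\theta,z,\hat\theta)$. The vectors $e,r,u$ change by at most $C_1tW$, where $C_1\le C$. Since $\|R_S\|\le C$, both values of $g$ have norm at most $CW^2$.

If $\min_j|u_j|>C_1tW$ at the exact solution, the two sets $S$ agree. Then $R_S$ changes by at most $Ct$, and $g$ changes by at most $CtW^2$. Applying Lemma 1 on the complementary event gives
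$$\mathbb E_z\|g(A',\theta',z,x)-g(A,\theta,z,\hat\theta)\|\le Ct(1+\|\theta\|)^4.\tag{7}$$
Part (b) is the case $\Delta=0$, $t=\delta$.

(c) For small $\Delta$, (6) allows $x=\hat\theta'$ and $t=C\Delta$ in (7). This gives the Lipschitz bound for $G$ locally, and hence on the convex set $\{\|A\|<3K,\ \|\theta\|\le b\}$. The bound for $\Gamma$ follows from $\Gamma_i=\langle\partial_iA,G\rangle$ and $\|G\|\le C(1+\|\theta\|)^2$. Finally, $\mathbb E(1+\|\theta\|)^4\le C$, so dominated convergence gives the claims about $\Psi$. ∎

## B Appendix II

### B.1 A Piecewise Polynomial Approximation

A *range* is a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$. A polynomial in $O(1)$ variables is *moderate* if its degree is at most $\Lambda^{O(1)}$ and the sum of its absolute coefficients is at most $\exp(\Lambda^{O(1)})$. Matrix polynomials are treated entrywise.

A bounded number of sums, products, compositions and antiderivatives preserves moderateness. These operations can be carried out on coefficient lists in $\Lambda^{O(1)}$ steps.

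**Lemma 2.** *In $\Lambda^{O(1)}$ operations one can construct $O(\Lambda)$ ranges $\mathcal R_j\subset\mathbb R^{n\times p}$ and moderate polynomials $U_j$ such that*
$$\Big\|G(A,\theta)-\sum_j\mathbf 1\{A\in\mathcal R_j\}\,U_j(A,\theta)\Big\|\le\varepsilon^2\Lambda^{O(1)}$$
*whenever $\|A\|\le2K$ and $\|\theta\|\le\Lambda^2$.*

*Proof.* In Steps 1 and 2 we allow $\|A\|<3K$.

*Step 1: polynomial integrands.* For $S\subseteq\{1,\dots,p\}$, let
$$\mathcal C_S(A)=\{r:\ a_j^Tr>\lambda\text{ exactly for }j\in S\}.$$
On this polyhedron, $\hat\theta_j=\mathbf 1\{j\in S\}(a_j^Tr-\lambda)/\mu$. Thus $e$ and $z=r+Ae$ are polynomials in $(A,\theta,r)$. The map $T$ is affine there, with determinant
$$J_S=\det(I+A_SA_S^T/\mu)=\mu^{-|S|}\det(A_S^TA_S+\mu I).$$
Proposition 1(a) and (4) give
$$G(A,\theta)=(2\pi)^{-n/2}\sum_S\int_{\mathcal C_S(A)}J_S\,g\,\exp(-\|r+Ae\|^2/2)\,dr.$$
By the adjugate formula, $J_SR_S$ is a polynomial in $A$. Hence $J_Sg$ is a fixed polynomial in $(A,\theta,r)$.

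Restrict the integrals to the cube $[-\Lambda^3,\Lambda^3]^n$. Outside it, (5) forces $\|z\|\ge\Lambda^3/2$, so the discarded part is $O(\varepsilon^2)$.

Inside the cube, $\|r+Ae\|^2=O(\Lambda^6)$. Replace the exponential by the first $\Lambda^7$ terms of its series. The remainder is at most $(O(\Lambda^6))^{\Lambda^7}/(\Lambda^7)!\le\exp(-\Lambda^7)$, while $\|J_Sg\|$ and the volume are at most $\Lambda^{O(1)}$. Up to $O(\varepsilon^2)$, therefore, $G$ is a sum of $2^p$ integrals of moderate polynomials over bounded polyhedra. These polyhedra do not depend on $\theta$.

*Step 2: exact integration.* We eliminate $r_n,\dots,r_1$ in turn, as in Fourier–Motzkin elimination. At each stage, a domain is described by $O(1)$ strict or weak linear inequalities in the remaining variables. Their coefficients are rational functions of $A$. Their constant terms are linear combinations of $\lambda$ and $\Lambda^3$ with such coefficients. All these rational functions depend only on $n$ and $p$.

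To eliminate $r_i$, consider those of its coefficients that are not identically zero. Exclude their zeros and poles, and split into cases according to their signs. Every inequality involving $r_i$ then becomes a lower or an upper bound that is affine in $r_1,\dots,r_{i-1}$. The cube supplies at least one bound of each kind.

Split further according to the largest lower bound and the smallest upper bound, breaking ties by index, and require the former to be below the latter. Together with the inequalities not involving $r_i$, these conditions form a system of the same kind in fewer variables. Integrate in $r_i$ between the two selected bounds.

After $n$ stages there are $O(1)$ cases, and only conditions on $A$ remain. Let $Q(A)$ be the product of the numerators and denominators of all nonzero rational coefficients that occur. It is a nonzero polynomial independent of $\varepsilon$, and each coefficient is a polynomial times $1/Q$. Multiplying the remaining inequalities by $Q^2$ makes them polynomial. Thus, whenever $Q(A)\ne0$, the sum from Step 1 equals a sum of $O(1)$ terms
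$$\mathbf 1\{A\in\mathcal R\}\,U\big(A,\theta,1/Q(A)\big),\tag{8}$$
with $\mathcal R$ a range and $U$ moderate.

*Step 3: avoiding small denominators.* Let $d=\deg Q$. Fix a matrix $B$ at which the top homogeneous part $Q_d$ is nonzero, and put $A_i=A+i\varepsilon^2B$. Then
$$\sum_{i=0}^d(-1)^{d-i}\binom di Q(A_i)=d!\,\varepsilon^{2d}Q_d(B).$$
So for every $A$, some $i\le d$ satisfies $|Q(A_i)|\ge c\,\varepsilon^{2d}$, where $c=2^{-d}d!\,|Q_d(B)|$. Choose the least such $i$, and use (8) at $A_i$. The set of matrices $A$ giving each choice is a range. By Proposition 1(c), replacing $A$ by $A_i$ changes $G$ by at most $\varepsilon^2\Lambda^{O(1)}$.

*Step 4: removing the division.* We have $c\,\varepsilon^{2d}\le|Q(A_i)|=O(1)$. Hence $Q(A_i)/q\in[1/2,1)$ for exactly one of $O(\Lambda)$ signed powers of two $q$. Each choice again defines a range. On it,
$$\Big|\frac1{Q(A_i)}-\frac1q\sum_{j<J}\Big(1-\frac{Q(A_i)}q\Big)^j\Big|\le\frac{2^{1-J}}{|q|}.$$
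Both quantities being compared have size at most $2/|q|=\varepsilon^{-O(1)}$. On this region, each $U$ in (8) has Lipschitz constant at most $\exp(\Lambda^{O(1)})$ in its last argument, independently of $J$. Taking $J$ to be a sufficiently large fixed power of $\Lambda$ makes the substitution error at most $\varepsilon^2$. The resulting polynomials in $(A,\theta)$ are moderate. ∎

### B.2 Proof of Proposition 2

We use the planar case of Theorem 1.4 of Agarwal et al. (2013):

> Fix $\gamma>0$ and bounds on the number and degrees of the inequalities defining a query set. Any $N'$ points in $\mathbb R^2$, with weights in a commutative semigroup, can be preprocessed in $O((N')^{1+\gamma})$ expected time so that the total weight in any query set is computed in worst-case time $O(\sqrt{N'}\log^{O(1)}N')$. A semigroup operation counts as one step.

Partition $\mathcal B$ into $O(\varepsilon^{-\gamma})$ disjoint rectangles with sides at most $\varepsilon^{\gamma/2}$. Given $s$, replace $A(s,\cdot)$ and each $\partial_iA(s,\cdot)$ on each rectangle by its Taylor polynomial of degree $\lceil4/\gamma\rceil$. The errors are $O(\varepsilon^2)$, uniformly in $s$.

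Substitute these polynomials into $\Gamma_i=\langle\partial_iA,G(A,\theta)\rangle$. By Proposition 1(c), this changes $\Gamma$ by at most $\varepsilon^2\Lambda^{O(1)}$. Now apply Lemma 2 to the substituted matrix. Uniformly over $\beta\in\mathcal B$ and $\|\theta\|\le\Lambda^2$, we obtain
$$\Big\|\Gamma(s,\beta,\theta)-\sum_j\mathbf 1\{\beta\in\mathcal D_j\}\,V_j(\beta,\theta)\Big\|\le\varepsilon^2\Lambda^{O(1)}.$$
There are $O(\varepsilon^{-\gamma}\Lambda)$ terms, each computable in $\Lambda^{O(1)}$ operations. Each $\mathcal D_j$ is a planar range, because the Taylor degree is constant. The polynomials $V_j$ have a common degree bound $\Lambda^{O(1)}$ that does not depend on $s$.

For the preprocessing, attach to each atom of $\nu$ the vector of all monomials in $(\beta,\theta)$ up to this degree, multiplied by the atom's signed mass. Place this weight at the point $\beta$, adding the weights of coincident points. One addition of weights costs $\Lambda^{O(1)}$ operations.

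A query on $\mathcal D_j$ returns all the required moments. Their inner product with the coefficients of $V_j$ is exactly $\int\mathbf 1\{\beta\in\mathcal D_j\}V_j\,d\nu$. Summing over $j$ gives the stated cost. The error bound follows because $\nu$ has total variation at most $3$. ∎

## C Appendix III

### C.1 Proof of Theorem 1

Condition on the past, and write $s=s_m$ and $\rho=\rho_m$. By Proposition 1, $v_m$ estimates $\nabla\Psi(s)$ with bias at most $C\delta$ and variance at most $C/\tilde N$.

Define
$$\Phi(s)=\min_{s'\in\Omega^s}\{\Psi(s')+L\|s'-s\|^2\},$$
so that $\Psi^*\le\Phi\le\Psi$. Let $\bar s$ be the minimizer and put $h=s-\bar s$. Optimality gives, for every $t>0$,
$$\bar s=\Pi\big(\bar s-t\nabla\Psi(\bar s)+2Lth\big).\tag{9}$$
Take $t=\rho$. Since $\Pi$ is nonexpansive,
$$\|s_{m+1}-\bar s\|\le\big\|(1-2L\rho)h-\rho(\nabla\Psi(s)-\nabla\Psi(\bar s))-\rho(v_m-\nabla\Psi(s))\big\|.$$
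The first two terms together have norm at most $(1-L\rho)\|h\|$. Separating bias from variance and using convexity of the square,
$$\mathbb E\|s_{m+1}-\bar s\|^2\le\big((1-L\rho)\|h\|+C\rho\delta\big)^2+\frac{C\rho^2}{\tilde N}\le(1-L\rho)\|h\|^2+\frac{C\rho\delta^2}L+\frac{C\rho^2}{\tilde N}.$$
Because $\Phi(s_{m+1})\le\Psi(\bar s)+L\|s_{m+1}-\bar s\|^2$, it follows that
$$\mathbb E\Phi(s_{m+1})\le\Phi(s)-\rho L^2\|h\|^2+C\rho\delta^2+C\rho^2/\tilde N.\tag{10}$$
Next, (9) with $t=1/L$ gives $\|\Pi(s-\nabla\Psi(s)/L)-\bar s\|\le2\|h\|$. Hence $\|\mathcal G(s)\|\le3L\|h\|$. Insert this in (10), take full expectations and sum over $m$. ∎

### C.2 Proof of Theorem 2

*Step 1: sampling error.* Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the $L^2$ norm of the supremum of the empirical process, over a measurable class with envelope $F$, by a universal multiple of
$$\|F\|_{L^2}\ \sup_\pi\int_0^1\sqrt{1+\log\mathcal N_\pi(t)}\,dt.$$
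Here $\pi$ ranges over finitely supported laws, and $\mathcal N_\pi(t)$ is the $L^2(\pi)$ covering number at radius $t\|F\|_{L^2(\pi)}$.

Suppose that $F(\xi)$ bounds both the norm of $f(s,\xi)$ and its Lipschitz constant in $s$. Then $\mathcal N_\pi(t)\le(1+2\operatorname{diam}\Omega^s/t)^{2n}$ for each coordinate of $f$. The mean $\bar f$ of $N'$ independent copies therefore satisfies
$$\mathbb E\sup_s\|\bar f(s)-\mathbb Ef(s,\xi)\|^2\le C\,\mathbb EF^2/N'.\tag{11}$$

Let $\hat\Psi$ be the IMSE under $\hat P$, and put $Z=\sup_s\|\nabla\hat\Psi(s)-\nabla\Psi(s)\|$. By Assumption 2, the truncation at $\Lambda^2$ changes the population gradient by $o(\varepsilon)$, uniformly in $s$. Apply (11) to the truncated scenarios, with $F=C(1+\|\theta\|)^4$. For the chosen $N$,
$$\mathbb EZ^2\le C/N+o(\varepsilon^2)\le\varepsilon^2/4.\tag{12}$$
Apply (11) also to the losses in Step 2 of the algorithm, with $F=CW^2$. Since $\Psi$ is $C$-Lipschitz,
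$$\mathbb E\Psi(s_0)-\Psi^*=O(\varepsilon^\alpha).\tag{13}$$
The function $\hat\Psi-\Psi$ varies by at most $CZ$ over $\Omega^s$. Hence also
$$\mathbb E[\hat\Psi(s_0)-\min\hat\Psi]=O(\varepsilon^\alpha).\tag{14}$$

*Step 2: accuracy of the gradient estimates.* For small $\varepsilon$ and $\|\theta\|\le\Lambda^2$, the number $\hat L$ bounds $\psi$, $\|\Gamma\|$ and the joint Lipschitz constant of $\Gamma$. Also $\hat L\ge L$.

Condition on $\hat P$ and consider the following families of functions of $\omega$.

- For $\ell<k$, take $\Gamma(s,\omega)-\Gamma(s',\omega)$, indexed by pairs with $\|s-s'\|\le2^\ell\varepsilon/\hat L$. These are bounded by $b_\ell=2^\ell\varepsilon$.
- For $\ell=k$, take $\Gamma(s,\omega)-\Gamma(s,[\omega])$, indexed by $s$. These are bounded by $b_k=\sqrt{p+2}\,\hat L2^k\varepsilon$, because $\varepsilon^\kappa\le2^k\varepsilon$.

Each family is $2\hat L$-Lipschitz in its index, and each index set has an $\varepsilon^3$-net of size $\varepsilon^{-O(1)}$. At a net point, Hoeffding's inequality shows that $\|(P_\ell-\hat P)f\|$ exceeds $\Lambda b_\ell/(2^\ell\Lambda^{11})$ with probability at most $4n\exp(-\Lambda^2/(4n))$.

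A union bound gives an event $\mathcal E$, of probability $1-O(\varepsilon^4)$, on which
$$\|(P_\ell-\hat P)f\|\le2^{-\ell}\Lambda^{-10}b_\ell+\varepsilon^2\tag{15}$$
for every level $\ell$ and every $f$ in its family. The bound is uniform, so it applies to the adaptively chosen iterates.

We have $0\le m_\ell-m_{\ell+1}\le2^\ell$, so each difference in (2) belongs to the corresponding family. Moreover,
$$\nu-\hat P=(P_k-[P_k])-(\hat P-[\hat P]),$$
so the error of the first term of (2) is controlled by the family at level $k$. If every measure in (2) is replaced by $\hat P$, the sum telescopes to $\nabla\hat\Psi(s_m)$. Since $k=O(\Lambda)$, (15) and Proposition 2 show that on $\mathcal E$, for all $m$,
$$\|v_m-\nabla\hat\Psi(s_m)\|\le O(\varepsilon/\Lambda)+\varepsilon^2\Lambda^{O(1)}\le\varepsilon/16.\tag{16}$$

*Step 3: descent.* The projection satisfies $\langle v_m,\bar s-s_m\rangle\le-\hat L\|\bar s-s_m\|^2$. At a nonterminal iteration, $s_{m+1}$ lies between $s_m$ and $\bar s$, so it is feasible. On $\mathcal E$, (16) and smoothness give
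$$\hat\Psi(s_{m+1})-\hat\Psi(s_m)\le\frac\varepsilon{4\hat L}\Big(-\frac\varepsilon4+\frac\varepsilon{16}+\frac\varepsilon8\Big)=-\frac{\varepsilon^2}{64\hat L}.$$
The number $M$ of steps therefore satisfies, on $\mathcal E$,
$$M\le64\hat L\varepsilon^{-2}\big(\hat\Psi(s_0)-\min\hat\Psi\big)\le64\hat L^2\varepsilon^{-2}<\varepsilon^{-3}.$$
Off $\mathcal E$ we have $M\le\lceil\varepsilon^{-3}\rceil$. With (14), this yields
$$\mathbb EM\le\varepsilon^{-2+\alpha}\Lambda^{O(1)}.\tag{17}$$

*Step 4: the output.* The vector $t[s-\Pi(s-v/t)]$ is 1-Lipschitz in $v$. Its norm is nondecreasing in $t$, as one checks coordinatewise on a box. On $\mathcal E$, the stopping test and (16) thus give $\|\mathcal G(\hat s)\|\le5\varepsilon/16+Z$. Since $\|\mathcal G\|\le C$ everywhere, (12) implies
$$\mathbb E\|\mathcal G(\hat s)\|^2\le2(5/16)^2\varepsilon^2+\varepsilon^2/2+O(\varepsilon^4)\le\varepsilon^2.$$
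On $\mathcal E$ we also have $\hat\Psi(\hat s)\le\hat\Psi(s_0)$, so $\Psi(\hat s)\le\Psi(s_0)+CZ$. Since $\Psi\le C$, the bound on $\mathbb E\Psi(\hat s)-\Psi^*$ follows from (12) and (13).

*Step 5: cost.* There are four contributions.

- **Reading the data.** Drawing, truncating and rounding the scenarios takes $CN$ operations. The measure $[\hat P]$ is accumulated in an array of $\varepsilon^{-\kappa(p+2)}\Lambda^{O(1)}=\varepsilon^{-1}\Lambda^{O(1)}$ counters.
- **The initial design.** This needs $O(\varepsilon^{-2n\alpha-2\alpha})=O(\varepsilon^{-2+2\alpha})$ solutions of (1). Each costs $O(1)$ operations by enumerating supports.
- **Resampling and preprocessing.** We have $4^k\asymp\varepsilon^{-2+2\kappa}\ge\varepsilon^{-1}$, so every preprocessed measure has at most $4^k\Lambda^{O(1)}$ atoms. Since $\gamma\le\kappa$, the expected cost is at most $\varepsilon^{-2+2\kappa^2}\Lambda^{O(1)}$.
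- **The iterations.** Count $\nu$ as level $k$. Level $\ell$ is queried at most $2(1+M/2^\ell)$ times, each time at cost $\varepsilon^{-\gamma}2^\ell\Lambda^{O(1)}$. The total is $\varepsilon^{-\gamma}(M+2^k)\Lambda^{O(1)}$. By (17) and $\gamma\le\alpha/2$, its expectation is at most $\varepsilon^{-2+\alpha/2}\Lambda^{O(1)}$.

Apart from $CN$, every contribution is $o(\varepsilon^{-2})$. ∎

### C.3 Proof of Theorem 3

We use Le Cam's two-point method. Let $\theta=0$, and let $A$ have first column $a$ and all other columns zero. Then $\hat\theta_1=(a^Tz-\lambda)_+/(\|a\|^2+\mu)$, and the other coordinates vanish. Thus $\psi=\phi(\|a\|^2)$, where
$$\phi(t)=\frac{\mathbb E(\sqrt t\,\zeta-\lambda)_+^2}{(t+\mu)^2},\qquad\zeta\sim\mathcal N(0,1).$$
This function is smooth and positive for $t>0$, and it tends to $0$ as $t\downarrow0$. Hence $\phi'(t_0)>0$ for some $t_0>0$.

Take $\Omega^s=[-1,1]^{2n}$ and $\mathcal B=[-1,1]^2$. Writing $s^{(i)}$ for the position of sensor $i$, set
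$$A_{i1}(s,\beta)=\big(t_0/n+c\|s^{(i)}-\beta\|^2\big)^{1/2}.$$
For $\beta=\pm(1,0)$, the loss is $\phi(t_0+c\|s\mp b\|^2)$, where $b=(1,0,\dots,1,0)$. Its Hessian is $2c\phi'(t_0)I+O(c^2)$, uniformly on the box. Fix $c>0$ so small that both Hessians are at least $c_1I$, with $c_1=c\phi'(t_0)$.

Let $P^\pm$ give probability $(1\pm\eta)/2$ to $\beta=(1,0)$ and the remaining probability to $\beta=(-1,0)$. The corresponding objectives satisfy
$$\Psi^-(s)=\Psi^+(-s),\qquad\nabla\Psi^\pm(0)=\mp\eta v,\qquad v=2c\phi'(t_0+cn)\,b,$$
and $v\ne0$ for small $c$. Their minimizers are therefore opposite points $\pm s^*$.

Under $P^\pm$, the map $s\mapsto\Pi(s-\nabla\Psi^\pm(s)/L)$ is a contraction with factor $1-c_1/L$ and fixed point $\pm s^*$. Hence
$$\|s\mp s^*\|\le\|\mathcal G(s)\|/c_1.\tag{18}$$
Taking $s=0$ shows that $s^*$ is interior for small $\eta$. Then $\nabla\Psi^+(s^*)=0$, so $\|s^*\|\ge\eta\|v\|/L$. Choose $\eta=2L\varepsilon/(c_1\|v\|)$, which gives $\|s^*\|\ge2\varepsilon/c_1$.

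Suppose an algorithm returns an $\varepsilon$-stationary design under both laws, using at most $\bar N$ scenarios in expectation. Guess the law from whichever of $\pm s^*$ is nearer to its output. By (18) and Markov's inequality, each error probability is at most $1/4$. Stopping the algorithm when it requests more than $10\bar N$ scenarios adds at most $1/10$ to each.

The two laws of $\lfloor10\bar N\rfloor$ scenarios must therefore be at total variation distance at least $3/10$. For $\eta\le1/2$, the Kullback–Leibler divergence per scenario is $\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2$. Pinsker's inequality gives $9/100\le20\bar N\eta^2$. Hence $\bar N=\Omega(\varepsilon^{-2})$. ∎
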